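\documentclass[11pt, a4paper, oneside, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title[Linesearch Method Adapted to the Solution]{Linesearch Method for Composite Minimization\\ with the Optimal Rate for Every Solution Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The accelerated zero-order linesearch method of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani minimizes a composite convex function at the rate $\mathcal O(L\|x^*-x_0\|_2^2/k^2)$, without knowing the smoothness constant $L$. We keep their linesearch, their assumptions and their budget of one gradient per iteration, and replace the Euclidean distance in this rate by the smaller quantity $\min_a\{\|a\|_1/\sqrt k+\|x^*-x_0-a\|_2\}$. In particular, a single method attains $\mathcal O(L\|x^*-x_0\|_p^2/k^{1+2/p})$ for all $p\in[1,2]$ and all $k$. The bound has no logarithmic factor and no dependence on the dimension. The method receives no information about the solution, and its stepsizes need not be monotone. Recent results reach these exponents for general smooth objectives over a given $\ell_p$-ball, up to logarithmic factors. We also prove that, in sufficiently high dimension, our bound is optimal up to a universal constant for every vector $x^*-x_0$, even among deterministic methods that know this vector up to the order and signs of its entries.
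\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many problems in statistics, signal processing and operations research take the composite form
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}F(x)=f(x)+h(x),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and $h$ is convex with an available proximal operator. Often the purpose of $h$ is to make the solution $x^*$ sparse or compressible. The standard guarantees do not benefit from this, since they depend on $x^*$ only through $R=\|x^*-x_0\|_2$. We show that a linesearch method can exploit compressibility optimally without being told about it. We first review the relevant guarantees.

\textbf{(i) Acceleration with a known constant.} Nesterov's method \cite{Nesterov1983} and FISTA \cite{BT} have the rate $\mathcal O(LR^2/k^2)$. The best possible constant in this rate is known, both for $h=0$ \cite{KF,Drori} and for composite problems \cite{OptISTA}.

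\textbf{(ii) Acceleration with a zero-order linesearch.} The main result of Rahimi Baghbadorani, Grammatico and Mohajerin Esfahani \cite[Theorem 3.1]{RGM} obtains the same order without knowing $L$. It uses one gradient per iteration, a linesearch on function values, and nonincreasing stepsizes. Increasing stepsizes are allowed in \cite{Nesterov2013,SGB}, where rejected trials cost gradients, and in the linesearch-free methods \cite{LiLan,LG}. On the class of all $L$-smooth problems, these methods also give the order $LR^2/k^2$.

\textbf{(iii) Faster rates in low dimension.} If the Hessian is Lipschitz, the quasi-Newton method of \cite{JM} has the rate $\mathcal O(\sqrt{n\log k}/k^{5/2})$. This is an improvement once $k$ exceeds the order of $n\log n$.

\textbf{(iv) Faster rates over $\ell_p$-balls.} Guzm\'an \cite{Guzman} asked whether a feasible set that is smaller than the ball of the smoothness norm permits faster rates. This was answered in 2026, up to logarithmic factors, in \cite{BGMM} for Lipschitz objectives and in \cite{MBGM,Loginov} for smooth ones. For Euclidean smoothness and an $\ell_1$-ball of radius $R_1$, the latter two papers obtain $\widetilde{\mathcal O}(LR_1^2/k^3)$. The paper \cite{MBGM} also treats other pairs of norms and H\"older gradients. For convex quadratics, \cite{Loginov} obtains $\mathcal O_p(LR_p^2/k^{1+2/p})$ over $\ell_p$-balls, $1\le p<2$, without logarithms, together with a matching lower bound. These are the results closest to ours. In them, the ball is the feasible set and is given to the method.

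\medskip
\textbf{Contributions.} For $T\ge1$, consider the norm
\begin{equation}\label{eq:nu}
\nu_T(x):=\min_{a\in\R^n}\Big\{\frac{\|a\|_1}{\sqrt T}+\|x-a\|_2\Big\}\le\|x\|_2 .
\end{equation}
It is a rescaled $K$-functional of the pair $(\ell_1,\ell_2)$ \cite{Holmstedt}. Under the assumptions of \cite{RGM}, we construct a deterministic method whose output after $k$ gradients satisfies
\begin{equation}\label{eq:headline}
F(y_k)-F(x^*)=\mathcal O\Big(\frac{L\,\nu_k(x^*-x_0)^2}{k^2}\Big)\qquad\text{for every }k\ge1
\end{equation}
(Theorem~\ref{thm:main}). This contains the rate of \cite[Theorem 3.1]{RGM} and improves it by a factor of order up to $k$. For Euclidean smoothness, it improves on the upper bounds in (iv) in three ways. It has no logarithms for general smooth convex $f$. It holds for every $h$, including $h=0$, with no ball, radius, exponent or horizon supplied. Finally, it is optimal for each individual profile of $x^*-x_0$, that is, for each list of sorted absolute values of its entries (Theorem~\ref{thm:lower}). Table~\ref{tab:summary} gives an overview.

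\begin{table}[ht]
\centering\small
\caption{Guarantees after $k$ gradients. Here $R_p$ is the radius of the feasible ball.}
\label{tab:summary}
\begin{tabular}{lll}\hline
Result & Problem & Rate\\ \hline
\cite[Theorem 3.1]{RGM} & composite & $\mathcal O(L\|x^*-x_0\|_2^2/k^2)$\\
\cite{MBGM,Loginov} & smooth, given $\ell_1$-ball & $\widetilde{\mathcal O}(LR_1^2/k^3)$\\
\cite{Loginov} & quadratic, given $\ell_p$-ball & $\mathcal O_p(LR_p^2/k^{1+2/p})$\\ \hline
Theorem~\ref{thm:main} & composite & $\mathcal O(L\nu_k(x^*-x_0)^2/k^2)$\\
Corollary~\ref{cor:lp} & composite, all $p\in[1,2]$ & $\mathcal O(L\|x^*-x_0\|_p^2/k^{1+2/p})$\\
Theorem~\ref{thm:lower} & smooth, known profile & $\Omega(L\nu_k(x^*-x_0)^2/k^2)$\\ \hline
\end{tabular}
\end{table}

These are statements about oracle complexity. Our universal constant is very large, and the method solves auxiliary convex programs that cost much more than a proximal step.

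\textbf{Main idea.} We replace the momentum sequence of the accelerated method by the centers of a cutting-plane method. Each gradient then gives either a decrease of $F$ or a cut with a definite margin. Related couplings appear in accelerated level methods \cite{Lan}, in \cite{BL}, and in \cite{MBGM,Loginov}. Our centers come from a variant of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh \cite{TKE}, run in a lifted orthant with a linear penalty on the center. In this space, translating an ellipsoid by a vector $a$ costs a multiple of $\|a\|_1$, whatever the dimension. This is why no logarithm appears. A second ingredient, a radius computed from the observed minorants, removes the need to know anything about $x^*$.

Section~\ref{sec:rules} analyzes the stepsize and cutting rules. Section~\ref{sec:acc} combines them into the accelerated method. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:conclusion} lists open questions.

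\textbf{Notation.} We write $\|\cdot\|$ for $\|\cdot\|_2$, $\mathbf 1$ for the all-ones vector, and $a_+,a_-$ for the entrywise positive and negative parts of $a$. Logarithms without a base are natural. For $\Sigma\succ0$, let $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$. The ellipsoid $E(c,\Sigma)=\{c+\Sigma^{1/2}w:\|w\|\le1\}$ has the support function $g\mapsto\ip gc+\|g\|_\Sigma$. For a point $x$ and a stepsize $\lambda>0$, the proximal gradient point and the gradient mapping are
\begin{equation}\label{eq:gm}
x^+=\prox_{\lambda h}\big(x-\lambda\nabla f(x)\big),\qquad G=(x-x^+)/\lambda .
\end{equation}

\section{Stepsize and Cutting Rules}\label{sec:rules}

This section presents the two components of the method. The stepsize rule is that of \cite{RGM}, and the cutting rule takes the place of momentum.

\subsection{Preliminaries}

\begin{assumption}[Convex regularity]\label{ass}
The function $f\colon\R^n\to\R$ is convex and $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The function $h\colon\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and its values and proximal operator are available.
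\end{assumption}

With the notation \eqref{eq:gm}, the linesearch of \cite{RGM} accepts $\lambda$ at $x$ if
\begin{equation}\label{eq:test}
f(x-2\lambda G)\le f(x-\lambda G)-\lambda\ip G{\nabla f(x)}+\frac\lambda2\|G\|^2 .
\end{equation}
Once $\nabla f(x)$ is known, a trial needs one proximal step and two values of $f$.

\begin{lemma}[Linesearch and interpolated distance]\label{lem:basic}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[label=(\roman*), leftmargin=8mm]
\item \textbf{Termination:} Every $\lambda\in(0,1/(3L)]$ satisfies \eqref{eq:test}.
\item \textbf{Affine minorant:} If \eqref{eq:test} holds, then
\begin{equation}\label{eq:minorant}
\ell(u):=F(x^+)+\ip G{u-x}+\frac\lambda2\|G\|^2\le F(u)\qquad\text{for all }u.
\end{equation}
\item \textbf{Change of scale:} $\nu_1=\|\cdot\|$, and $\nu_{T'}\le\nu_T\le\sqrt{T'/T}\,\nu_{T'}$ for $1\le T\le T'$.
\item \textbf{Comparison with $\ell_p$:} $\nu_T(x)\le T^{1/2-1/p}\|x\|_p$ for $p\in[1,2]$.
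\end{enumerate}
\end{lemma}

Parts (i) and (ii) are essentially in \cite[Section 2]{RGM}, and they are all that we use about the linesearch. Part (iii) lets us pass from one epoch of the method to the next, and part (iv) turns \eqref{eq:headline} into explicit rates.

\begin{proof}
Part (i): Smoothness gives
\[
f(x-2\lambda G)-f(x^+)\le-\lambda\ip G{\nabla f(x^+)}+\tfrac12L\lambda^2\|G\|^2\le-\lambda\ip G{\nabla f(x)}+\tfrac32L\lambda^2\|G\|^2 .
\]
Part (ii): By convexity, $f(x^+)-f(x)\le f(x-2\lambda G)-f(x^+)$. Thus \eqref{eq:test} implies
\begin{equation}\label{eq:descent}
f(x^+)\le f(x)+\ip{\nabla f(x)}{x^+-x}+\tfrac\lambda2\|G\|^2 .
\end{equation}
Since $G-\nabla f(x)\in\partial h(x^+)$, we obtain
\[
F(u)\ge f(x)+\ip{\nabla f(x)}{x^+-x}+h(x^+)+\ip G{u-x^+}\ge F(x^+)-\tfrac\lambda2\|G\|^2+\ip G{u-x^+},
\]
and the last expression equals $\ell(u)$.

Part (iii): This follows from \eqref{eq:nu} and $\|a\|\le\|a\|_1$.

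Part (iv): The norm dual to $\nu_T$ is $\max\{\sqrt T\|g\|_\infty,\|g\|\}$. If it is at most $1$ and $1/p+1/q=1$, then $\|g\|_q\le\|g\|^{2/q}\|g\|_\infty^{1-2/q}\le T^{1/2-1/p}$. Now apply H\"older's inequality.
\end{proof}

The next lemma is a version of the geometric fact behind the inscribed ellipsoid method \cite{TKE}. We need the center to be exactly the midpoint and we need part (ii), so we give a proof.

\begin{lemma}[Midpoint ellipsoid]\label{lem:mid}
Let $E=E(c,\Sigma)$, $E'=E(c',\Sigma')$, $w=c'-c$ and $\bar c=(c+c')/2$. There is $\bar\Sigma\succ0$ with the following properties.
\begin{enumerate}[label=(\roman*), leftmargin=8mm]
\item \textbf{Inclusion:} $E(\bar c,\bar\Sigma)\subseteq\operatorname{conv}(E\cup E')$.
\item \textbf{Size:} $\bar\Sigma\preceq\frac12(\Sigma+\Sigma')+\frac1{12}ww^\top$.
\item \textbf{Volume gain:} If $E'\subseteq\{p:\ip g{p-c}\le0\}$ for some $g\ne0$, then $\det\bar\Sigma\ge1.07\sqrt{\det\Sigma\det\Sigma'}$.
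\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Sigma=SS^\top$ and $\Sigma'=SD^2S^\top$ with $D$ diagonal and positive, and let $\Gamma=SDS^\top$. Then $\Gamma\preceq(\Sigma+\Sigma')/2$ and $\det\Gamma=\sqrt{\det\Sigma\det\Sigma'}$. By Cauchy--Schwarz, $g^\top\Gamma g\le\|g\|_\Sigma\|g\|_{\Sigma'}$ for all $g$. Define
\[
\bar\Sigma=\tfrac34\Gamma+\tfrac18(\Sigma+\Sigma')+\tfrac1{12}ww^\top .
\]
Then (ii) holds and $\bar\Sigma\succeq\Gamma$. For a vector $g$, put $s=\|g\|_\Sigma$, $s'=\|g\|_{\Sigma'}$ and $\delta=\ip gw$.

Part (i): The support function of $\operatorname{conv}(E\cup E')-\bar c$ at $g$ equals
\[
\max\{s-\delta/2,\ s'+\delta/2\}=\tfrac12(s+s')+\tfrac12|\delta+s'-s| .
\]
Since $(\delta+e)^2\ge\delta^2/3-e^2/2$ for all real $e$, the square of this number is at least
\[
\tfrac14(s+s')^2-\tfrac18(s-s')^2+\tfrac1{12}\delta^2=\tfrac34ss'+\tfrac18(s^2+s'^2)+\tfrac1{12}\delta^2\ge g^\top\bar\Sigma g .
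\]
Part (iii): The hypothesis says that $\delta\le-s'$. All eigenvalues of $\Gamma^{-1}\bar\Sigma$ are at least $1$, so their product is at least the largest of them. Hence
\[
\frac{\det\bar\Sigma}{\det\Gamma}\ge\frac{g^\top\bar\Sigma g}{g^\top\Gamma g}\ge\frac34+\frac{s^2/8+5s'^2/24}{ss'}\ge\frac34+2\sqrt{\frac5{192}}>1.07 .\qedhere
\]
\end{proof}

\subsection{Dimension-free cutting rule}

Fix a scale $\sigma>0$. We work with triples $p=(p^1,p^2,p^3)\in\R^{3n}$ and set
\[
\pi(p)=x_0+\sigma(p^1-p^2+p^3),\qquad P_0=\{p:p^1\ge0,\ p^2\ge0\}.
\]
The first two blocks will carry the $\ell_1$ part of the solution, and the third its $\ell_2$ part. Let $\Sigma^{33}$ be the third diagonal block of $\Sigma$. For $E=E(c,\Sigma)$ and a polyhedron $P$, define
\[
\Phi(E)=2\ip{\mathbf 1}{c^1+c^2}+\|c^3\|^2+\tr\Sigma^{33}-\log\det\Sigma-5n,\qquad\Psi(P)=\inf_{E\subseteq P}\Phi(E).
\]
In the variables $(c,\Sigma^{1/2})$, this is a convex program with a log-determinant objective and second-order cone constraints. We only need to solve it to a constant accuracy. The cutting rule proposes points $z_0,z_1,\dots$ and receives a nonzero vector $g_i\in\R^n$ in response to each:
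\begin{equation}\label{alg:cut}\tag{Alg.\,1}
\begin{cases}
\text{choose }E_i=E(c_i,\Sigma_i)\subseteq P_i\text{ with }\Phi(E_i)\le\Psi(P_i)+\frac1{100},\qquad z_i=\pi(c_i),\\[1mm]
P_{i+1}=P_i\cap\{p:\ip{g_i}{\pi(p)-z_i}\le0\}.
\end{cases}
\end{equation}
Since $P_{i+1}$ contains half of $E_i$, every $P_i$ has nonempty interior. The proof below shows that $\Psi(P_i)\ge0$, so the rule is well defined.

\begin{theorem}[Number of cuts]\label{thm:cut}
Let $T\ge1$, $r>0$ and $\sigma=r/\sqrt T$. Suppose that a point $u$ with $\nu_T(u-x_0)\le r$ satisfies
\begin{equation}\label{eq:margin}
\ip{g_i}{z_i-u}\ge\sqrt3\,\sigma\|g_i\|,\qquad i=0,\dots,N-1,
\end{equation}
in a run of \ref{alg:cut}. Then $N\le16T$.
\end{theorem}

\begin{proof}
We first show that $\Psi(P_0)\ge0$. Let $E(c,\Sigma)\subseteq P_0$ and $s_j=\sqrt{\Sigma_{jj}}$. Hadamard's inequality gives $-\log\det\Sigma\ge-2\sum_j\log s_j$. In the first two blocks, the $j$-th coordinate of $c$ is at least $s_j$, so it contributes at least $2s_j-2\log s_j\ge2$. Each coordinate of the third block contributes at least $s_j^2-2\log s_j\ge1$. These contributions sum to at least $5n$.

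Next we show that each cut raises $\Psi$ by at least $1/8$. Let $E'\subseteq P_{i+1}$, and apply Lemma~\ref{lem:mid} to $E_i$ and $E'$. By part (i), the midpoint ellipsoid $\bar E$ lies in $P_i$. The linear term of $\Phi$ at $\bar E$ is the average of its values at $E_i$ and $E'$. The term $\|c^3\|^2$ is below its average by $\|w^3\|^2/4$. By part (ii), the term $\tr\Sigma^{33}$ exceeds its average by at most $\|w^3\|^2/12$. The new cut passes through $c_i$ and has the nonzero normal $(g_i,-g_i,g_i)$, so part (iii) applies. Altogether,
\[
\Psi(P_i)\le\Phi(\bar E)\le\tfrac12\big(\Psi(P_i)+\tfrac1{100}+\Phi(E')\big)-\log1.07 .
\]
Since $2\log1.07-\frac1{100}>\frac18$, we get $\Psi(P_{i+1})\ge\Psi(P_i)+\frac18$. Therefore $\Psi(P_N)\ge N/8$.

Finally, we exhibit an ellipsoid in $P_N$ with a small value of $\Phi$. By \eqref{eq:nu}, we can write $u-x_0=a+b$ with $\|a\|_1=tr\sqrt T$ and $\|b\|\le(1-t)r$ for some $t\in[0,1]$. Let $E^*$ be the unit ball centered at
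\[
\big(\mathbf 1+a_+/\sigma,\ \mathbf 1+a_-/\sigma,\ b/\sigma\big).
\]
Then $E^*\subseteq P_0$, and $\pi(E^*)$ is the ball of radius $\sqrt3\sigma$ around $u$. By \eqref{eq:margin}, $E^*\subseteq P_N$. Consequently,
\[
\frac N8\le\Phi(E^*)=\frac{2\|a\|_1}\sigma+\frac{\|b\|^2}{\sigma^2}\le\big(2t+(1-t)^2\big)T\le2T .\qedhere
\]
\end{proof}

\section{Accelerated Adaptive Method}\label{sec:acc}

We now combine the two rules. Iteration $k\ge0$ evaluates the gradient at one point $x_k$ and takes \emph{any} stepsize $\lambda_k>0$ that passes \eqref{eq:test}. This gives $x_k^+$ and $G_k$ as in \eqref{eq:gm} and a minorant $\ell_k$ as in \eqref{eq:minorant}. After $k\ge1$ gradients, we record
\[
y_k\in\operatorname*{arg\,min}_{y\in\{x_0^+,\dots,x_{k-1}^+\}}F(y),\qquad\Lambda_k=\max_{i<k}\frac1{\lambda_i},\qquad\psi_k(u)=F(y_k)-\max_{i<k}\ell_i(u).
\]
The function $\psi_k$ is concave and known to the method. It satisfies
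\begin{equation}\label{eq:psi}
F(y_k)-F(u)\le\psi_k(u),\qquad\psi_{k+1}(u)\le\psi_k(u)-\big(F(y_k)-F(y_{k+1})\big)\le\psi_k(u).
\end{equation}

Iteration $0$ takes place at the initial point $x_0$. The remaining iterations are grouped into epochs indexed by $T=1,2,4,\dots$. With $k_T=48T-47$, epoch $T$ consists of the $48T$ iterations $k_T\le k<k_{2T}$. At its start we compute
\begin{equation}\label{eq:radius}
\begin{gathered}
\mu_T=48\Lambda_{k_T}/T^2,\\
r_T=\min\big\{r\ge0:\ \psi_{k_T}(u)\le\mu_T\,r\max\{r,\nu_T(u-x_0)\}\text{ for all }u\big\},
\end{gathered}
\end{equation}
and we start \ref{alg:cut} afresh with $\sigma=r_T/\sqrt T$. The condition in \eqref{eq:radius} is closed and monotone in $r$. It holds for large $r$, because $\psi_{k_T}$ lies below an affine function. Checking it is a convex program that involves no call to $f$.

If $r_T=0$, then $y_{k_T}$ minimizes $F$ by \eqref{eq:psi}. If $G_k=0$, then $y_{k+1}$ minimizes $F$ by \eqref{eq:minorant}. In either case the method stops and keeps this point as its output.

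\begin{theorem}[Accelerated rate in the interpolated distance]\label{thm:main}
Let Assumption~\ref{ass} hold. In iteration $k$ of epoch $T$, let $z$ be the current proposal of \ref{alg:cut}, and proceed as follows:
\begin{equation}\label{alg:acc}\tag{Alg.\,2}
\begin{cases}
x_k=\big(1-\frac1T\big)y_k+\frac1Tz,\\[1mm]
\text{take any }\lambda_k\text{ satisfying \eqref{eq:test} at }x_k,\text{ and set }\eps_k=3\Lambda_{k+1}r_T^2/T^2,\\[1mm]
\text{if }F(x_k^+)\le F(y_k)-\frac{\eps_k}{2T},\text{ keep }z\quad\text{(serious step)},\\[1mm]
\text{otherwise, pass }G_k\text{ to the cutting rule and obtain a new }z\quad\text{(null step)}.
\end{cases}
\end{equation}
Then, with the universal constant $C=2^{34}$, for every $k\ge1$ and every $v\in\dom h$,
\begin{equation}\label{eq:main}
F(y_k)-F(v)\le C\,\frac{\Lambda_k\,\nu_k(v-x_0)^2}{k^2}.
\end{equation}
If the linesearch returns stepsizes of at least $1/(3L)$, as the rule of \cite{RGM} does, then $\Lambda_k\le3L$.
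\end{theorem}

\begin{proof}
We may assume that the method has not stopped. The proof has three steps. First, an epoch reduces the bound on $\psi$ over the ball of radius $r_T$. Second, this keeps $r_T$ below a multiple of the unknown distance to $v$. Third, the rate follows from the definition of $r_T$.

\emph{Step 1: One epoch.} Fix a completed epoch $T$. Write $r=r_T$, $\psi=\psi_{k_T}$, $\psi'=\psi_{k_{2T}}$ and $\mu'=\mu_{2T}=12\Lambda_{k_{2T}}/T^2$. Since $\Lambda_k$ is nondecreasing, we have $\mu_T\le4\mu'$, and every iteration $j$ of the epoch satisfies
\begin{equation}\label{eq:eps}
\mu_Tr^2/16\le\eps_j\le\mu'r^2/4 .
\end{equation}
We claim that
\begin{equation}\label{eq:epoch}
\psi'(u)\le\mu'r^2/4\qquad\text{whenever }\nu_T(u-x_0)\le r .
\end{equation}
Suppose that some $u$ violates this. By \eqref{eq:radius}, $\psi(u)\le\mu_Tr^2$. By \eqref{eq:eps}, each serious step lowers $F(y_j)$ by at least $\mu_Tr^2/(32T)$. If there were $32T$ serious steps, then \eqref{eq:psi} would give $\psi'(u)\le0$. Hence the epoch contains at least $16T+1$ null steps.

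Consider a null step $j$ with proposal $z$. By \eqref{eq:eps} and the choice of $u$,
\[
\ell_j(u)\le F(y_{k_{2T}})-\psi'(u)\le F(y_j)-\eps_j .
\]
Also $\ell_j(y_j)\le F(y_j)$. Evaluating the affine function $\ell_j$ at $(1-\frac1T)y_j+\frac1Tu=x_j+\frac1T(u-z)$ gives
\[
F(x_j^+)+\frac1T\ip{G_j}{u-z}+\frac{\lambda_j}2\|G_j\|^2\le F(y_j)-\frac{\eps_j}T .
\]
In a null step, $F(x_j^+)>F(y_j)-\eps_j/(2T)$. Using this and $\lambda_j\Lambda_{j+1}\ge1$, we obtain
\begin{equation}\label{eq:nullmargin}
\ip{G_j}{z-u}\ge\frac{\eps_j}2+\frac{T\lambda_j}2\|G_j\|^2\ge\sqrt{T\lambda_j\eps_j}\,\|G_j\|\ge\sqrt3\,\frac r{\sqrt T}\|G_j\| .
\end{equation}
Thus all cuts of the epoch satisfy \eqref{eq:margin}. By Theorem~\ref{thm:cut}, there are at most $16T$ of them. This contradiction proves \eqref{eq:epoch}.

\emph{Step 2: The radius.} Fix $k$ and $v$. We may assume that $F(v)<F(y_k)$, since otherwise \eqref{eq:main} is trivial. Then \eqref{eq:psi} gives $\psi_j(v)\ge0$ for all $j\le k$. Put $d_T=\nu_T(v-x_0)$. We prove by induction that
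\begin{equation}\label{eq:rbound}
r_T\le16\,d_T\qquad\text{for every epoch with }k_T\le k .
\end{equation}
For $T=1$, we have $\nu_1=\|\cdot\|$ and $\psi_1(u)=-\ip{G_0}{u-x_0}-\frac{\lambda_0}2\|G_0\|^2$. The inequality $\psi_1(v)\ge0$ gives $\lambda_0\|G_0\|\le2d_1$. Hence $\psi_1(u)\le2\Lambda_1d_1\|u-x_0\|$ for all $u$, and so $r_1\le d_1$.

Now assume \eqref{eq:rbound} for $T$, and let $k_{2T}\le k$. We keep the notation of Step 1. For a point $u$, abbreviate $\nu=\nu_T(u-x_0)$ and $\nu'=\nu_{2T}(u-x_0)$. Lemma~\ref{lem:basic}(iii) gives $\nu\le\sqrt2\,\nu'$ and $d_T\le\sqrt2\,d_{2T}$.

Suppose first that $r\le2d_T$. For every $u$,
\[
\psi'(u)\le\psi(u)\le4\mu'r\max\{r,\sqrt2\,\nu'\}\le\mu'(4\sqrt2\,r)\max\{4\sqrt2\,r,\ \nu'\}.
\]
Therefore $r_{2T}\le4\sqrt2\,r\le8\sqrt2\,d_T\le16\,d_{2T}$.

Suppose next that $r>2d_T$. If $\nu\le r$, then \eqref{eq:epoch} gives $\psi'(u)\le\mu'(r/\sqrt2)^2$. If $\nu>r$, let $t=r/(2\nu)$ and $w=(1-t)v+tu$. Then $\nu_T(w-x_0)\le d_T+r/2\le r$. Concavity of $\psi'$, the inequality $\psi'(v)\ge0$ and \eqref{eq:epoch} give $t\psi'(u)\le\psi'(w)\le\mu'r^2/4$. Hence
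\[
\psi'(u)\le\mu'r\nu/2\le\mu'(r/\sqrt2)\,\nu' .
\]
So $r/\sqrt2$ is feasible in the definition of $r_{2T}$, and $r_{2T}\le r/\sqrt2\le16\,d_T/\sqrt2\le16\,d_{2T}$. This proves \eqref{eq:rbound}.

\emph{Step 3: The rate.} Choose $T$ with $k_T\le k<k_{2T}$, so that $T\le k\le96T$. By \eqref{eq:psi}, \eqref{eq:radius} and \eqref{eq:rbound},
\[
F(y_k)-F(v)\le\psi_{k_T}(v)\le256\,\mu_Td_T^2\le256\cdot48\,\frac{\Lambda_kd_T^2}{T^2}.
\]
Lemma~\ref{lem:basic}(iii) gives $d_T^2\le(k/T)\,\nu_k(v-x_0)^2$. Since $256\cdot48\cdot96^3=81\cdot2^{27}<2^{34}$, the bound \eqref{eq:main} follows.
\end{proof}

Lemma~\ref{lem:basic}(iv) now yields a family of rates, all attained by the same sequence.

\begin{corollary}[All $\ell_p$ rates at once]\label{cor:lp}
Suppose that $\Lambda_k\le3L$ and that $x^*$ minimizes $F$. Then
\[
F(y_k)-F(x^*)\le3CL\min_{p\in[1,2]}\frac{\|x^*-x_0\|_p^2}{k^{1+2/p}} .
\]
In particular, if $x^*-x_0$ has at most $s$ nonzero entries, then $F(y_k)-F(x^*)\le3CsLR^2/k^3$.
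\end{corollary}

For example, start at $x_0=0$ on the composite problems tested in \cite{RGM}. Least squares over the unit $\ell_1$-ball is solved at the rate $\mathcal O(L/k^3)$. Least squares and logistic regression with the penalty $\gamma\|x\|_1$ are solved at the rate $\mathcal O(LF(0)^2/(\gamma^2k^3))$, because $\gamma\|x^*\|_1\le F(0)$.

\begin{remark}[Backtracking]\label{rem:back}
One may try $\bar\lambda$ in iteration $0$ and $2\lambda_{k-1}$ in iteration $k$, and halve the trial value until \eqref{eq:test} holds. By Lemma~\ref{lem:basic}(i), $\Lambda_k\le\max\{6L,1/\bar\lambda\}$. The first $k$ iterations then make at most $2k+\log_2(\bar\lambda\Lambda_k)$ trials. So the order of the rate is unchanged when function values are counted as well, apart from this additive term. Stepsizes may increase, although \eqref{eq:main} depends only on the smallest one.
\end{remark}

\begin{remark}[Feasible queries]
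As in \cite{RGM}, the method may evaluate $f$ outside $\dom h$. This can be avoided if $x_0$ lies in the closure $Q$ of $\dom h$ and we can project onto $Q$. Use \eqref{eq:descent} as the linesearch test, let $u$ range over $Q$ in \eqref{eq:radius}, and multiply $\mu_T$ and $\eps_k$ by $4$. Let $\hat z$ be the projection of $z$ onto $Q$.

If $\|z-\hat z\|\ge\sqrt3\sigma$, make a null step with the vector $z-\hat z$ and no call to $f$. It satisfies \eqref{eq:margin}, because $\ip{z-\hat z}{z-u}\ge\|z-\hat z\|^2$ for $u\in Q$. Otherwise, form $x_k$ from $\hat z$. Then \eqref{eq:nullmargin} gives $\ip{G_k}{\hat z-u}\ge2\sqrt3\sigma\|G_k\|$, which again implies \eqref{eq:margin} at $z$. The rest of the proof is unchanged, and \eqref{eq:main} holds with $4C$ in place of $C$.
\end{remark}

\begin{remark}[Comparison with gradient-span methods]
No sharper analysis of the method of \cite{RGM} can give \eqref{eq:headline}. For $h=0$, its iterates lie in $x_0$ plus the span of the previous gradients. For $n\ge2k+1$, there is an $L$-smooth convex function on which every such method has error at least $3LR^2/(32(k+1)^2)$ after $k$ gradients \cite[Theorem 2.1.7]{Nesterov2018}. The span condition is invariant under rotations about $x_0$, so we may take $x^*-x_0$ parallel to a coordinate axis. On that instance, Corollary~\ref{cor:lp} gives $\mathcal O(LR^2/k^3)$. To retain the small constant of \cite{RGM} as well, one can give alternate gradient calls to the two methods and report the better point.
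\end{remark}

\section{Optimality Results}\label{sec:lower}

We now show that $\nu_k$ is the right measure of difficulty for each solution profile separately. Call $x$ a \emph{rearrangement} of $a$ if it is obtained from $a$ by permuting entries and changing signs. The proof uses the resisting oracle and local smoothing techniques of \cite{NY,GN}. The splitting of $a$ into a head and blocks of its tail follows \cite{Holmstedt,MS}.

\begin{theorem}[Lower bound for every profile]\label{thm:lower}
Let $k\ge0$, $J=k+1$, $n\ge2J$ and $L>0$, and let $a\in\R^n$ have at least $J$ zero entries. Consider a deterministic method, which may know $L$ and $a$, that evaluates $(f,\nabla f)$ at $k$ arbitrary points and outputs $y$. There is an $L$-smooth convex function $f$ with a minimizer $x^*$ such that $x^*-x_0$ is a rearrangement of $a$ and
\[
f(y)-f(x^*)\ge\frac{L\,\nu_J(a)^2}{2304\,J^2}.
\]
\end{theorem}

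\begin{proof}
We may assume that $x_0=0$, $a\ne0$ and $a_1\ge\dots\ge a_n\ge0$. Denote the query points by $\xi_1,\dots,\xi_k$, and put $\xi_J=y$. Let
\[
\alpha=\frac{a_1+\dots+a_J}J,\qquad\beta=\|(a_{J+1},\dots,a_n)\|,\qquad\text{so that}\quad\nu_J(a)\le\sqrt J\,\alpha+\beta .
\]
We will choose a number $\rho\ge\nu_J(a)/(12\sqrt J)$, set $\delta=\rho/(4J)$, and construct affine functions $q_0,\dots,q_J$. The function $q_0$ is fixed in advance, and $q_t$ is chosen after seeing $\xi_t$. They will have four properties:
\begin{enumerate}[label=(\alph*), leftmargin=8mm]
\item $\|\nabla q_0\|\le1$, and $\nabla q_1,\dots,\nabla q_J$ are orthonormal;
\item $q_s(\xi_t)\le q_t(\xi_t)-\delta$ for $1\le t<s\le J$;
\item $\max_tq_t(\xi_J)\ge\rho-J\delta$;
\item some rearrangement $x^*$ of $a$ satisfies $q_t(x^*)\le0$ for all $t$.
\end{enumerate}

\emph{Step 1: From (a)--(d) to the bound.} Define
\[
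\varphi_t(x)=\min_{\tau\ge0}\Big\{\tau+\frac1{2\delta}\sum_{s=0}^t\big(q_s(x)-\tau\big)_+^2\Big\}.
\]
The expression in braces is jointly convex in $(x,\tau)$, so $\varphi_t$ is convex. For fixed $\tau$, the expression is $(2/\delta)$-smooth in $x$ by (a). Freezing $\tau$ at its optimal value therefore gives a quadratic upper bound on $\varphi_t$ that is tight at $x$. It follows that $\varphi_t$ is $(2/\delta)$-smooth, and that its gradient is the $x$-gradient of the expression at the optimal $\tau$. Optimality of $\tau$ gives $\sum_{s\le t}(q_s(x)-\tau)_+\le\delta$, and hence
\begin{equation}\label{eq:tau}
\varphi_t(x)\ge\tau\ge\max_{s\le t}q_s(x)-\delta .
\end{equation}

We answer query $t$ with the value and gradient of $\frac{L\delta}2\varphi_t$. At $\xi_t$, (b) and \eqref{eq:tau} show that the optimal $\tau$ for $\varphi_t$ is at least $q_s(\xi_t)$ for every $s>t$. The additional terms in $\varphi_J$ are nonnegative, and they vanish at $(\xi_t,\tau)$ together with their derivatives. Thus $\varphi_J$ and $\varphi_t$ have the same value and gradient at $\xi_t$. All answers are therefore consistent with the $L$-smooth convex function $f=\frac{L\delta}2\varphi_J$.

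We have $f\ge0$, and $f(x^*)=0$ by (d). By (c) and \eqref{eq:tau},
\[
f(y)\ge\frac{L\delta}2\big(\rho-(J+1)\delta\big)\ge\frac{L\rho^2}{16J}\ge\frac{L\,\nu_J(a)^2}{2304\,J^2}.
\]

\emph{Step 2: Construction when $\beta\le2\sqrt J\alpha$.} Here we hide the positions of the largest entries. Let $\rho=\alpha/4$, so that $\nu_J(a)\le3\sqrt J\alpha=12\sqrt J\rho$. Among the indices in $\{1,\dots,2J\}$ that have not yet been used, let $i_t$ maximize the coordinate of $\xi_t$. Set
\[
q_0(x)=\frac{J\alpha-(x_1+\dots+x_{2J})}{\sqrt{2J}},\qquad q_t(x)=x_{i_t}-t\delta .
\]
Properties (a) and (b) are immediate. If the first $2J$ coordinates of $\xi_J$ are all at most $\rho$, then $q_0(\xi_J)\ge J\alpha/(2\sqrt{2J})\ge\rho$. Otherwise the largest of them exceeds $\rho$ and is attained at one of $i_1,\dots,i_J$. This proves (c). For (d), place $J$ zeros of $a$ at $i_1,\dots,i_J$, place $a_1,\dots,a_J$ at the other $J$ indices of $\{1,\dots,2J\}$, and place the remaining entries outside this set.

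\emph{Step 3: Construction when $\beta>2\sqrt J\alpha$.} Here we hide the signs of blocks of small entries. Let $\rho=\beta/\sqrt{2J}$, so that $\nu_J(a)\le\frac32\beta\le3\sqrt J\rho$. For $i>J$ we have $a_i^2\le\alpha^2<\beta^2/(4J)$. Group these entries consecutively, and close a block as soon as its squared norm reaches $\rho^2$. Each block has squared norm less than $3\beta^2/(4J)$, so we obtain at least $J$ blocks. Let $b_1,\dots,b_J$ be the restrictions of $a$ to the first $J$ blocks. The vectors $e_j=b_j/\|b_j\|$ are orthonormal.

Among the unused indices, let $j_t$ maximize $|\ip{e_j}{\xi_t}|$. Choose $\omega_t\in\{-1,1\}$ with $\omega_t\ip{e_{j_t}}{\xi_t}\ge0$, and set
\[
q_0=0,\qquad q_t(x)=\rho+\omega_t\ip{e_{j_t}}x-t\delta .
\]
Properties (a)--(c) follow from these choices. For (d), multiply block $j_t$ of $a$ by $-\omega_t$ for each $t$. The resulting vector satisfies $q_t(x^*)=\rho-\|b_{j_t}\|-t\delta\le0$.
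\end{proof}

The next statement follows from Theorems~\ref{thm:main} and~\ref{thm:lower}, Remark~\ref{rem:back} with $\bar\lambda=1/(3L)$, and Lemma~\ref{lem:basic}(iii).

\begin{corollary}[Minimax error for a given profile]
Let $k\ge1$, $n\ge2k+2$, and let $a\in\R^n$ have at least $k+1$ zero entries. Consider all problems satisfying Assumption~\ref{ass} that have a minimizer $x^*$ with $x^*-x_0$ a rearrangement of $a$. The smallest worst-case error of a deterministic method with $k$ evaluations of $(f,\nabla f)$ lies between two universal multiples of $L\,\nu_k(a)^2/k^2$.
\end{corollary}

\section{Conclusion and Future Directions}\label{sec:conclusion}

With the zero-order linesearch of \cite{RGM} and one gradient per iteration, composite convex problems can be solved at the rate $L\nu_k(x^*-x_0)^2/k^2$, without knowledge of $L$ or of the solution. In high dimension, no deterministic method does better on any solution profile, apart from a universal factor.

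Several questions remain. We have not optimized the constant or tested the method numerically. A practical version would need a cheaper center than the one in \ref{alg:cut}, which involves a matrix variable of order $3n$. Our bound depends on the smallest accepted stepsize, and it would be useful to replace this by an average. We also leave open a lower bound for randomized methods, and the removal of logarithms for the non-Euclidean smoothness classes of \cite{MBGM}.

\end{document}
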